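\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,mathtools,mathrsfs}

\newenvironment{proofof}[1]{\par\medskip\noindent{\bfseries\upshape Proof of #1.\ }}{\qed\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\Lf}{\mathscr{L}}
\newcommand{\Ts}{\mathscr{T}}
\newcommand{\uE}{\overline{\mathrm{E}}}
\newcommand{\lE}{\underline{\mathrm{E}}}
\newcommand{\uT}{\overline{T}}
\newcommand{\uY}{\overline{\Upsilon}}
\newcommand{\lY}{\underline{\Upsilon}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\par\vspace*{3pt}\noindent\textbf{#1}\ }
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}\ }

\begin{document}

\title{Vector-Valued Recursions and the Cost of Inference in Imprecise Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Vector-Valued Recursions for Imprecise Markov Chains}
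\institute{}
\maketitle

\begin{abstract}
T'Joens, Krak, De Bock and de Cooman compute tight expectation bounds in an imprecise Markov chain for functions that are built by a scalar affine recursion. We extend their algorithm, for finite chains under epistemic irrelevance, to affine recursions of any fixed dimension $d$, with coefficients of arbitrary sign and size. This covers moments, upper variances and sums of products. With $N$ states and $n$ time points, the algorithm finds both bounds up to a fraction $\eps$ of the distance between them, by solving $O_d(Nn(n/\eps)^{(d-1)/2})$ local optimisation problems. For $d=1$ it is exact. We also determine, for $N\geq3$, how many such problems a deterministic algorithm must solve in the worst case if it has no other access to the chain. For small $\eps>0$, and $n$ large compared with $d\log(n/\eps)$, the answer is $N\min\{n(n/\eps)^{(d-1)/2},(n/\eps)^{(N-2)/2}\}$, up to factors that depend only on $d$. For exact inference it is $2(n-1)N$ when $d=1$, whereas already for second moments of sums it equals the cost of the naive exponential method.
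\end{abstract}

\section{Introduction}

A Markov chain describes a system whose next state is drawn from a distribution that depends only on its present state. In applications these distributions are estimated or elicited, and the system may well remember more of its past than the model admits. An \emph{imprecise Markov chain} allows for both problems. It prescribes a set of distributions for each state, and considers every stochastic process that respects these sets. An inference then consists of the smallest and the largest expectation that these processes give to a function of interest.

Both bounds can be found by working backwards through the tree of all histories, solving a \emph{local optimisation problem} at each node. This tree is exponentially large in the number $n$ of time points. T'Joens, Krak, De Bock and de Cooman~\cite[Theorem 2]{source} showed that, for a chain with $N$ states, $2(n-1)N$ local problems are enough if the function is obtained by repeatedly applying state-dependent affine maps to a single real number. Sums, products and truncated hitting times are of this kind. The square of a sum, or the difference of two products, in general is not: to build these, two numbers have to be carried along.

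In this paper, we allow any fixed number $d$ of them. Our algorithm solves $O_d(Nn(n/\eps)^{(d-1)/2})$ local problems, and its error is at most $\eps$ times the difference between the upper and the lower expectation. It needs no assumption on the signs or sizes of the coefficients, nor any positivity or mixing property of the chain. For $d=1$ it makes no error and reduces to the algorithm of~\cite{source}.

We then ask whether a deterministic algorithm that sees the chain only through local problems can do better. If $N\geq d+3$, $\eps$ is small and $n$ is large compared with $d\log(n/\eps)$, it can gain at most a factor that depends on $d$ in the worst case. Linear scaling in $n$ is therefore particular to $d=1$. In the same range of $n$ and $\eps$, we also find the optimal order for $3\leq N<d+3$. Finally, for $N\geq3$, we find the precise worst-case cost of exact inference. The algorithm of~\cite{source} is optimal for $d=1$, and for $d\geq2$ not a single node of the tree can be skipped.

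The closest later work is that of De Bock, Erreygers and Krak~\cite{sumproduct}. Their algorithms also rest on scalar sum-product decompositions, and they apply under complete independence too, which we do not consider. Other recent algorithms are specific to hitting times and probabilities~\cite{krak,sangalli}. Several of our ingredients come from elsewhere. Propagating finite sets of vectors is standard for partially observable decision processes~\cite{smallwood}, and pruning such sets gives an approximation scheme for credal networks of bounded treewidth and state count under strong independence~\cite{maua}. We prune by means of the kernels of computational geometry~\cite{agarwal}, whose size goes back to~\cite{bronshteyn,dudley}. Bounds that are polynomial in horizon and accuracy, with an exponent linear in the dimension, are known for dual dynamic programming~\cite{zhangsun,zhangsun2}. These concern additive errors under Lipschitz assumptions, and the accompanying lower bounds concern that family of methods.

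All proofs, and the lemmas that they require, are collected in the appendix.

\section{Preliminaries}

We fix a finite state space $\X$ with $N\geq2$ elements, and write $\Lf(\X^n)$ for the set of real functions on $\X^n$. A \emph{history} of length $k\geq1$ is a sequence $s=x_{1:k}\in\X^k$, and $sy$ is the history $s$ followed by the state $y$. A stochastic process $X_1X_2\cdots$ is specified by a mass function for $X_1$ and, for every history $s$, a mass function for the state that follows $s$. The expectation $\mathrm{E}_{\mathrm{P}}(f\vert s)$ of $f(X_{1:n})$ given $X_{1:k}=s$ is computed from products of these mass functions, so it is defined even if $s$ has probability zero.

We write $\ip{\cdot}{\cdot}$ and $\lvert\cdot\rvert$ for the Euclidean inner product and norm, and $e_1,\dots,e_d$ for the standard basis of $\R^d$. For a non-empty compact set $K\subset\R^d$, the \emph{support function} and the \emph{width} are
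\[
\sigma_K(u)\coloneqq\max_{z\in K}\ip{u}{z}\quad\text{and}\quad w_K(u)\coloneqq\sigma_K(u)+\sigma_K(-u).
\]
A finite non-empty set $S\subseteq K$ is a \emph{$\delta$-kernel} of $K$ if $\sigma_S(u)\geq\sigma_K(u)-\delta w_K(u)$ for all $u\in\R^d$.

\section{Imprecise Markov chains}

Let $\mathcal{M}$ and, for each $x\in\X$, the \emph{row} $\Ts_x$ be non-empty sets of mass functions on $\X$. The corresponding imprecise Markov chain under epistemic irrelevance consists of all processes whose initial mass function lies in $\mathcal{M}$ and whose mass function after any history ending in $x$ lies in $\Ts_x$. The supremum and infimum of $\mathrm{E}_{\mathrm{P}}(f\vert s)$ over these processes are denoted by $\uE(f\vert s)$ and $\lE(f\vert s)=-\uE(-f\vert s)$. For $f\in\Lf(\X^n)$ they do not change if $\mathcal{M}$ and the rows are replaced by their closures, so we take these sets to be closed.

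The upper transition operator is given by $[\uT v](x)\coloneqq\max_{p\in\Ts_x}\ip{p}{v}$ for $v\in\Lf(\X)$. We rely on the following form of the law of iterated upper expectations~\cite[Theorem 1 and Equation (1)]{source}; see also~\cite{decooman}. For every $f\in\Lf(\X^n)$ we have $\uE(f\vert x_{1:n})=f(x_{1:n})$ and, if $s=x_{1:k}$ with $k<n$,
\begin{equation}\label{eq:backward}
\uE(f\vert s)=[\uT v](x_k),\quad\text{where }v(y)\coloneqq\uE(f\vert sy).
\end{equation}
Likewise, the unconditional bound is $\uE(f)=\max_{p\in\mathcal{M}}\sum_xp(x)\uE(f\vert x)$.

As in~\cite{source}, we measure cost by counting \emph{local optimisations}. A local optimisation takes a state $x$ and a function $v\in\Lf(\X)$, and returns some $p\in\Ts_x$ that maximises $\ip{p}{v}$. Note that we ask for a maximiser, such as a linear programming solver provides, and not only for the maximum.

We measure errors against the \emph{imprecision} $\Delta(f\vert s)\coloneqq\uE(f\vert s)-\lE(f\vert s)$. An approximation of $\uE(f\vert s)$ or $\lE(f\vert s)$ is called \emph{$\eps$-accurate} if its error is at most $\eps\Delta(f\vert s)$. This implies an error of at most $\eps(\max f-\min f)$ and, for $f\geq0$, a relative error of at most $\eps$ in the upper expectation. If the two bounds coincide, it forces the answer to be exact.

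\section{A vector-valued recursive algorithm}

Consider maps $g_0\colon\X\to\R^d$ and, for $k\geq1$, $g_k\colon\X^2\to\R^d$ and $H_k\colon\X^2\to\R^{d\times d}$. They define a \emph{recursion of dimension $d$} by $\tau_1\coloneqq g_0$ and
\begin{equation}\label{eq:tau}
\tau_{k+1}(x_{1:k+1})\coloneqq g_k(x_1,x_2)+H_k(x_1,x_2)\,\tau_k(x_{2:k+1}).
\end{equation}
The inferences that we are after are, for $u\in\R^d$ and $x\in\X$,
\[
\uY_k(x,u)\coloneqq\uE(\ip{u}{\tau_k}\vert x)\quad\text{and}\quad\lY_k(x,u)\coloneqq\lE(\ip{u}{\tau_k}\vert x)=-\uY_k(x,-u).
\]
We put $\Delta_k\coloneqq\uY_k-\lY_k$. The class treated in~\cite{source} is the case $d=1$, with coefficients that do not depend on $x_2$.

To see what changes in higher dimensions, apply Equation~\eqref{eq:backward} once:
\begin{equation}\label{eq:exact}
\uY_{k+1}(x,u)=\max_{p\in\Ts_x}\sum_{y\in\X}p(y)\Bigl(\ip{u}{g_k(x,y)}+\uY_k\bigl(y,H_k(x,y)^\top u\bigr)\Bigr).
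\end{equation}
Only the direction of $u$ matters, and on the real line there are just two directions. In the plane, each step may multiply the number of relevant directions by $N$.

We therefore treat all directions together. Suppose that we have finite sets $S_k(y)\subset\R^d$ whose support functions approximate $\uY_k(y,\cdot)$. Substituting them in Equation~\eqref{eq:exact} gives the support function of the compact set
\begin{equation}\label{eq:K}
K_{k+1}(x)\coloneqq\Bigl\{\sum_{y\in\X}p(y)\bigl(g_k(x,y)+H_k(x,y)z_y\bigr)\colon p\in\Ts_x,\ z_y\in S_k(y)\Bigr\}.
\end{equation}
This set is too large to list, but we can maximise $\ip{u}{\cdot}$ over it with a single local optimisation: first select the best $z_y$ from each list $S_k(y)$, and then optimise over $p$. The next result shows that this is enough to find a small substitute for it.

\begin{proposition}\label{prop:kernel}
For every $d\geq1$ there is a constant $C_d$ with the following property. For any non-empty compact $K\subset\R^d$ and any $\delta\in(0,1]$, one can adaptively choose at most $C_d\delta^{-(d-1)/2}$ linear functions whose returned maximisers over $K$ form a $\delta$-kernel of $K$. For fixed $d$, choosing them takes a number of arithmetic operations that is polynomial in $1/\delta$. For $d=1$, two maximisations give a $0$-kernel.
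\end{proposition}

One might fear that the matrices $H_k$ amplify the errors of earlier steps, or that cancellation leaves a final imprecision that is much smaller than those errors. Neither affects the accuracy. An error that is at most a given fraction of the imprecision, in every state and direction, is still at most that fraction after applying Equation~\eqref{eq:exact}. The fractions lost in the different steps are simply added, which leads to our first main result.

\begin{theorem}\label{thm:algorithm}
Consider any imprecise Markov chain, any recursion of dimension $d$, any $n\geq2$ and any $\eps\in(0,1/4]$. Let $S_1(x)\coloneqq\{g_0(x)\}$ and, for $1\leq k<n$, let $S_{k+1}(x)$ be the $(\eps/n)$-kernel of $K_{k+1}(x)$ provided by Proposition~\ref{prop:kernel}. Then
\[
0\leq\uY_k(x,u)-\max_{z\in S_k(x)}\ip{u}{z}\leq\eps\Delta_k(x,u)
\]
for all $k\leq n$, $x\in\X$ and $u\in\R^d$. Constructing these sets takes at most
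\[
C_d\,N(n-1)(n/\eps)^{(d-1)/2}
\]
local optimisations. If $d=1$, the error is zero and $2(n-1)N$ suffice.

For fixed $d$, the number of other arithmetic operations is polynomial in $N$, $n$ and $1/\eps$. If moreover all data are rational, and each row is given by a list of mass functions or by probability intervals, then the running time is polynomial in the length of the input and $1/\eps$.
\end{theorem}

Replacing $u$ by $-u$ gives the corresponding statement for lower expectations. The approximations lie inside the true interval, but conservative ones come at no extra cost. If $\overline a$ and $\underline a$ are the maximum and minimum of $\ip{u}{\cdot}$ on $S_n(x)$, then $\overline a-\underline a\geq(1-2\eps)\Delta_n(x,u)\geq\Delta_n(x,u)/2$, and hence
\[
\underline a-2\eps(\overline a-\underline a)\leq\lY_n(x,u)\leq\underline a\leq\overline a\leq\uY_n(x,u)\leq\overline a+2\eps(\overline a-\underline a).
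\]
One further optimisation over $\mathcal{M}$ gives an unconditional bound, with an error of at most $\eps$ times the unconditional imprecision; see Lemma~\ref{lem:mixed} in the appendix.

\section{The cost of an inference}

If the state space is small, there is a second way of saving local optimisations. Because the rows do not change over time, we can approximate them once and reuse the result.

\begin{proposition}\label{prop:rows}
Let $n\geq2$ and $\eps\in(0,1]$. With at most $C_{N-1}N(n/\eps)^{(N-2)/2}$ local optimisations, one can find finite sets $\mathscr{S}_x\subseteq\Ts_x$ such that the chain with rows $\mathscr{S}_x$ gives $\eps$-accurate approximations of $\uE(f\vert x)$ and $\lE(f\vert x)$ for all $f\in\Lf(\X^n)$ and $x\in\X$.
\end{proposition}

To compare these two methods with all others, consider deterministic algorithms that receive a recursion of dimension $d$ and a vector $u$, and that learn about the chain only through local optimisations. All other computation is free. The algorithm has to return $\eps$-accurate approximations of $\uY_n(x,u)$ and $\lY_n(x,u)$ for all $x\in\X$, for every chain and whichever maximisers it is given. Let $Q(N,d,n,\eps)$ be the smallest worst-case number of local optimisations of such an algorithm.

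\begin{theorem}\label{thm:optimal}
For every $d\geq1$ there are constants $c_d,c'_d>0$ such that the following holds. If $N\geq3$, $n\geq15$, $0<\eps\leq1/64$ and $(n/\eps)^{d-1}\leq(3/2)^n$, then
\[
c_dB\leq Q(N,d,n,\eps)\leq c'_dB,\quad\text{where }B\coloneqq N\min\Bigl\{n\Bigl(\frac n\eps\Bigr)^{\frac{d-1}2},\Bigl(\frac n\eps\Bigr)^{\frac{N-2}2}\Bigr\}.
\]
The lower bound holds even if only the upper expectation for one initial state is required, the rows are convex, and the coefficients in Equation~\eqref{eq:tau} do not depend on $x_2$.
\end{theorem}

For $N\geq d+3$ the first term attains the minimum, so Theorem~\ref{thm:algorithm} then has the right order in $N$, $n$ and $\eps$ simultaneously. Some condition that excludes exponentially small $\eps$ is needed, because Equation~\eqref{eq:backward} gives the exact answers with $2\sum_{k=1}^{n-1}N^k$ local optimisations. Our last result concerns the extreme case $\eps=0$.

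\begin{theorem}\label{thm:exact}
For all $N\geq3$ and $n\geq2$,
\[
Q(N,1,n,0)=2(n-1)N\quad\text{and}\quad Q(N,d,n,0)=2\sum_{k=1}^{n-1}N^k\ \text{ for all }d\geq2.
\]
These numbers are already needed for a suitable sum $\sum_{k=1}^na_k(X_k)$ and for the square of a suitable such sum, respectively.
\end{theorem}

\section{Special cases}

The following examples show what the additional dimensions make possible.

\head{Scalar recursions.}
For $d=1$, the set $S_k(x)$ consists of the lower and upper expectation of $\tau_k$ given $x$. Choosing between these two points in Equation~\eqref{eq:K} is the case distinction on the sign of the multiplier in~\cite[Theorem 2]{source}.

\head{Moments.}
Let $\tau_k$ be a scalar recursion, for instance a sum or a truncated hitting time. By the binomial theorem, $(g+h\tau)^j$ is an affine function of $\tau,\dots,\tau^j$. So $(\tau_k,\dots,\tau_k^m)$ is a recursion of dimension $m$. A single run, with $O_m(Nn(n/\eps)^{(m-1)/2})$ local optimisations, gives $\eps$-accurate bounds for all polynomials in $\tau_n$ of degree at most $m$.

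\head{Upper variances.}
The upper variance of a scalar recursion $\tau_n$, given $x$, is $\min_{c\in\R}\uE((\tau_n-c)^2\vert x)$~\cite[Appendix G]{walley}. Take $m=2$ above, and let $V(c)$ be the maximum of $c^2-2cz_1+z_2$ over $z\in S_n(x)$. Since a square is non-negative,
\[
(1-\eps)\uE((\tau_n-c)^2\vert x)\leq V(c)\leq\uE((\tau_n-c)^2\vert x)\quad\text{for all }c\in\R.
\]
Minimising the piecewise quadratic function $V$ therefore gives the upper variance with relative error $\eps$, after $O(Nn^{3/2}\eps^{-1/2})$ local optimisations.

\head{Sums of products.}
With diagonal matrices $H_k$, we can run $d$ scalar recursions side by side and obtain bounds for all their linear combinations. An example with $d=2$ is the difference between the compounded returns of two investments. Combining their separate bounds would in general not be tight, since these are attained by different processes.

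\head{Systems in an uncertain environment.}
Let the chain describe the environment of a component with $d$ internal states, and let the stochastic matrix $H_k(x,y)$ describe how the component evolves when the environment moves from $x$ to $y$. Take $g_k=0$ for $k\geq1$, let $g_0$ be the indicator vector of the failed states, and let $u$ be the initial distribution of the component. Then $\ip{u}{\tau_n}$ is the probability of being in a failed state at time $n$, given the environment. Its upper expectation is found with relative error $\eps$, however small it is.

\head{Arbitrary finitary functions.}
Let $f\in\Lf(\X^n)$, and suppose that for each $1\leq k<n$ the functions $f(x_{1:k}\,\cdot)$ span, modulo constants, a space of dimension at most $d$. Choose $d$ of them that span it as the components of $\tau_{n-k}$, and let $\tau_n\coloneqq fe_1$. Then Equation~\eqref{eq:tau} holds for suitable coefficients. Every $f$ therefore falls under Theorem~\ref{thm:algorithm} for some $d$, and for $f\neq0$ one can take $d$ to be its largest tensor-train rank~\cite{oseledets}.

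\section{Discussion}

The scalar algorithm of~\cite{source} is the first member of a family of algorithms, one for each dimension $d$, each of which is polynomial in $n$ and $1/\eps$. Two of its features are lost for $d\geq2$: exactness, and linear scaling in $n$. Theorems~\ref{thm:optimal} and~\ref{thm:exact} show that, once there are enough states, no deterministic method based on local optimisations retains either.

These lower bounds have a definite scope. They count local optimisations, and we do not claim that our remaining arithmetic is optimal. Their proofs use rows with curved boundaries, so they do not restrict algorithms that are given polyhedral rows explicitly. Nor do they cover Monte Carlo methods that may fail with small probability, and we do not know the optimal cost for those. We have also made no attempt to optimise the constants, which grow quickly with $d$.

Finally, our results concern finitely many time points. The guarantee in Theorem~\ref{thm:algorithm} holds for all horizons $k\leq n$ at once, which is convenient for the truncation arguments discussed in~\cite{source}. For a function of the entire path, however, the truncation error still has to be bounded separately.

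\appendix
\section{Appendix}

\subsection{The upper bounds}

We start with the approximation of a convex function by its tangents. The quadratic penalty below is a functional version of the projections used in~\cite{bronshteyn,dudley}. Since we cannot project, we work from coarse to fine, and let each approximation tell us where to look next.

\begin{lemma}\label{lem:tangents}
Let $m\geq1$, $\delta\in(0,1]$, and let $\phi\colon\R^m\to\R$ be convex. Suppose that a query at any $t$ returns an affine function $\ell_t\leq\phi$ with $\ell_t(t)=\phi(t)$ and with gradient in $[0,1]^m$. Then $O_m(\delta^{-m/2})$ adaptive queries suffice to make the maximum $\psi$ of the returned functions satisfy $\phi-\psi\leq\delta$ on $[-1,1]^m$.
\end{lemma}

\begin{proof}
We work in rounds with meshes $\eta=1,\frac12,\frac14,\dots$ The round with mesh $\eta$ starts from a function $\psi$ with $\phi-\psi\leq E\coloneqq2m\eta^2$ on the cube $[-1,1]^m$, and reduces this bound to $E/4$. Initially we take $\psi=\ell_0$. This is valid because $\ell_t(0)\leq\ell_0(0)$, and so $\phi(t)-\ell_0(t)=\ell_t(t)-\ell_0(t)\leq m$ on the cube.

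\step{The queries of one round.}
Let $\omega(t)\coloneqq\sum_j\hat\omega(t_j)$, where $\hat\omega$ is the piecewise linear interpolant of $a\mapsto a^2/2$ on $\eta\mathbb{Z}$. Then $\omega$ is convex and
\begin{equation}\label{eq:omega}
0\leq\omega(t)-\lvert t\rvert^2/2\leq m\eta^2/8=E/16.
\end{equation}
For each $c\in\eta\mathbb{Z}^m\cap[-1,2]^m$, put $F_c\coloneqq\phi+\omega(\cdot-c)$ and $G_c\coloneqq\psi+\omega(\cdot-c)$, with $\psi$ as at the start of the round. Let $\mu_c$ be the minimum of $G_c$ on the cube, and let
\[
L_c\coloneqq\{t\in[-1,1]^m\colon G_c(t)\leq\mu_c+2E\}.
\]
This is a known polytope with non-empty interior, and $\mu_c\leq F_c\leq\mu_c+3E$ on it. Choose $m+1$ of its vertices that span a simplex of maximal volume. Replacing a vertex of a simplex by another point multiplies the volume by the absolute value of the corresponding barycentric coordinate. Hence all vertices of $L_c$, and so all its points, have barycentric coordinates $\lambda_0,\dots,\lambda_m$ in $[-1,1]$. We query all points of $L_c$ for which $\lambda_1,\dots,\lambda_m$ are multiples of $1/(25m)$. There are at most $(50m+1)^m$ of them.

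For every $t\in L_c$ there is a $y\in L_c$ such that $z=(24t+y)/25$ is queried. Indeed, we can choose the coordinates $\lambda_1,\dots,\lambda_m$ of $y$ in $[0,1/m]$ so as to make those of $z$ multiples of $1/(25m)$, and such a $y$ lies in the simplex.

\step{The error after the round.}
Fix $t$ in the cube, let $g\in[0,1]^m$ be the gradient of $\ell_t$, and let $c=t+g+\xi$ be a grid point nearest to $t+g$. Then $\lvert\xi\rvert^2/2\leq E/16$. For every $t'$,
\begin{align*}
\phi(t')+\tfrac12\lvert t'-c\rvert^2
&\geq\phi(t)+\tfrac12\lvert t-c\rvert^2-\ip{\xi}{t'-t}+\tfrac12\lvert t'-t\rvert^2\\
&\geq\phi(t)+\tfrac12\lvert t-c\rvert^2-\tfrac12\lvert\xi\rvert^2.
\end{align*}
Together with Equation~\eqref{eq:omega}, this gives
\begin{equation}\label{eq:nearmin}
F_c(t)\leq F_c(t')+E/8\quad\text{for all }t'.
\end{equation}
Taking for $t'$ a minimiser of $G_c$ on the cube, we find $G_c(t)\leq F_c(t)\leq\mu_c+9E/8$, so $t\in L_c$. Choose $y$ and $z$ as above. The convex function $R\coloneqq\ell_z+\omega(\cdot-c)$ satisfies $R\leq F_c$ and $R(z)=F_c(z)$, so $R(y)-R(z)\leq3E$. By convexity and Equation~\eqref{eq:nearmin},
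\[
R(t)\geq R(z)-\frac{R(y)-R(z)}{24}\geq F_c(z)-\frac E8\geq F_c(t)-\frac E4.
\]
That is, $\ell_z(t)\geq\phi(t)-E/4$, as required.

We perform a round only if $2m\eta^2>\delta$. It takes at most $(4/\eta)^m(50m+1)^m$ queries, and these numbers form a geometric series with sum $O_m(\delta^{-m/2})$.
\qed
\end{proof}

To turn this additive guarantee into one relative to the width, we change coordinates in the manner of Betke and Henk~\cite{betke}.

\begin{proofof}{Proposition~\ref{prop:kernel}}
Let $V_1\coloneqq\R^d$. For $i=1,\dots,d$, choose a non-zero $u_i\in V_i$, maximise $\ip{u_i}{\cdot}$ and $\ip{-u_i}{\cdot}$ over $K$, and let $a_i$ be the first maximiser minus the second. If $w_K(u_i)>0$, rescale $u_i$ so that $\ip{u_i}{a_i}=w_K(u_i)=1$, and let $V_{i+1}\coloneqq V_i\cap a_i^\perp$. Otherwise let $V_{i+1}\coloneqq V_i\cap u_i^\perp$. In both cases $V_i=\R u_i\oplus V_{i+1}$, so the $u_i$ form a basis. Let $I\coloneqq\{i\colon w_K(u_i)>0\}$.

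The map $z\mapsto z'\coloneqq(\ip{u_i}{z}+\sigma_K(-u_i))_{i\in I}$ sends $K$ onto a set $K'\subseteq[0,1]^I$. For $u=\sum_it_iu_i$, the functions $\ip{u}{z}$ and $\sum_{i\in I}t_iz'_i$ differ by a constant on $K$. If $\lvert I\rvert\leq1$, the $2d$ points found so far therefore form a $0$-kernel. This settles the case $d=1$.

Suppose that $m\coloneqq\lvert I\rvert-1\geq1$. For $j\in I$, the number $\ip{u_i}{a_j}$ vanishes if $i>j$ or $i\notin I$, and always lies in $[-1,1]$. Since $\lvert\ip{u}{a_j}\rvert\leq w_K(u)$, we get $\lvert t_j\rvert\leq w_K(u)+\sum_{i\in I,\,i<j}\lvert t_i\rvert$. By induction,
\begin{equation}\label{eq:fat}
\max_{j\in I}\lvert t_j\rvert\leq2^{d-1}w_K(u).
\end{equation}
Fixing one argument of $\sigma_{K'}$ at $1$ or $-1$ gives a function as in Lemma~\ref{lem:tangents}, for which a query is one maximisation over $K$. Apply the lemma to each of these $2\lvert I\rvert$ functions, with accuracy $2^{1-d}\delta$, and let $S$ be the set of all maximisers found. By homogeneity and Equation~\eqref{eq:fat},
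\[
\sigma_K(u)-\sigma_S(u)\leq2^{1-d}\delta\max_{j\in I}\lvert t_j\rvert\leq\delta w_K(u).
\]
As $m\leq d-1$, this uses $O_d(\delta^{-(d-1)/2})$ maximisations.

For fixed $d$, each $G_c$ is, on the cube, a maximum of polynomially many affine functions. So $\mu_c$, the vertices of $L_c$ and the largest simplex can be found with polynomially many operations, by enumerating subsets of bounded size.
\end{proofof}

The next lemma explains why errors are not amplified.

\begin{lemma}\label{lem:mixed}
Let $\mathscr{C}$ be a non-empty closed set of mass functions on $\X$, let $\eta\in[0,1]$, and let $v,\overline v,\underline v\in\Lf(\X)$ satisfy $0\leq\overline v-v\leq\eta(\overline v-\underline v)$. Then
\[
0\leq\max_{p\in\mathscr{C}}\ip{p}{\overline v}-\max_{p\in\mathscr{C}}\ip{p}{v}\leq\eta\Bigl(\max_{p\in\mathscr{C}}\ip{p}{\overline v}-\min_{p\in\mathscr{C}}\ip{p}{\underline v}\Bigr).
\]
\end{lemma}

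\begin{proof}
The first inequality follows from $v\leq\overline v$. For the second, let $p^*$ be a maximiser for $\overline v$. Since $v\geq(1-\eta)\overline v+\eta\underline v$, we have
\[
\max_{p\in\mathscr{C}}\ip{p}{v}\geq\ip{p^*}{v}\geq(1-\eta)\ip{p^*}{\overline v}+\eta\min_{p\in\mathscr{C}}\ip{p}{\underline v},
\]
which rearranges to the claim.
\qed
\end{proof}

\begin{proofof}{Theorem~\ref{thm:algorithm}}
Let $\delta\coloneqq\eps/n$, or $\delta\coloneqq0$ if $d=1$. We show by induction that
\begin{equation}\label{eq:induction}
0\leq\uY_k(x,u)-\sigma_{S_k(x)}(u)\leq(k-1)\delta\Delta_k(x,u)\quad\text{for all }x\text{ and }u.
\end{equation}
This is clear for $k=1$. Assume it for some $k<n$, fix $x$ and $u$, and let
\[
v(y)\coloneqq\ip{u}{g_k(x,y)}+\sigma_{S_k(y)}\bigl(H_k(x,y)^\top u\bigr).
\]
Define $\overline v$ and $\underline v$ in the same way, with $\uY_k(y,\cdot)$ and $\lY_k(y,\cdot)$ in place of $\sigma_{S_k(y)}$. With $K\coloneqq K_{k+1}(x)$ we have $\sigma_K(u)=[\uT v](x)$. Lemma~\ref{lem:mixed}, together with Equation~\eqref{eq:exact} for $u$ and $-u$, gives
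\[
0\leq\uY_{k+1}(x,u)-\sigma_K(u)\leq(k-1)\delta\Delta_{k+1}(x,u).
\]
The first inequality, for $u$ and $-u$, shows that $w_K(u)\leq\Delta_{k+1}(x,u)$. Passing from $K$ to a $\delta$-kernel therefore lowers the support function by at most $\delta\Delta_{k+1}(x,u)$. This proves Equation~\eqref{eq:induction} for $k+1$.

We construct $N(n-1)$ kernels. Each maximisation over $K_{k+1}(x)$ takes one local optimisation and one pass through the lists $S_k(y)$, so the operation counts follow from Proposition~\ref{prop:kernel}.

For the last statement, let $b$ be a common denominator of the data. A local optimisation can be solved by inspecting the list, or greedily in the case of intervals, and the entries of its solution are multiples of $1/b$. By induction, all maximisers found at stage $k$ lie in $b^{-2k}\mathbb{Z}^d$. Their size is at most exponential in the input length, so they have polynomially many bits. Every number used in choosing the queries results from coordinates of such maximisers, and from grid coordinates, by $O_d(1)$ arithmetic operations. Hence these numbers have polynomially many bits as well.
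\end{proofof}

\begin{proofof}{Proposition~\ref{prop:rows}}
Identify a mass function with its first $N-1$ entries. On mass functions, every $\ip{\cdot}{v}$ is then a linear function plus a constant. Let $\delta\coloneqq\eps/n$, and let $\mathscr{S}_x$ be the $\delta$-kernel of $\Ts_x$ given by Proposition~\ref{prop:kernel}. Write $a(s)$ for the upper expectation of $f$ given $s$ in the resulting chain. Since its rows are smaller, $\lE(f\vert s)\leq a(s)\leq\uE(f\vert s)$.

We claim that $\uE(f\vert s)-a(s)\leq(n-k)\delta\Delta(f\vert s)$ for $s=x_{1:k}$. This is clear for $k=n$. If it holds for $k+1$, put $v(y)\coloneqq a(sy)$. Lemma~\ref{lem:mixed} and Equation~\eqref{eq:backward} give $\uE(f\vert s)-[\uT v](x_k)\leq(n-k-1)\delta\Delta(f\vert s)$. On $\Ts_{x_k}$, the function $\ip{\cdot}{v}$ lies between $\lE(f\vert s)$ and $\uE(f\vert s)$, so $[\uT v](x_k)-a(s)\leq\delta\Delta(f\vert s)$. Adding these inequalities proves the claim. Now apply it to $f$ and $-f$, with $k=1$.
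\end{proofof}

\subsection{The lower bound for approximate inference}

We construct a function for which every time step affects the answer by a comparable factor, and for which the local problems that matter are well spread out. Both properties have to be obtained with rows that do not change over time.

Assume the hypotheses of Theorem~\ref{thm:optimal}, and for now also that $d\leq N-1$. The letter $C$ denotes constants that depend only on $d$. Put
\[
r\coloneqq\min\{N-1,d+2\},\quad D\coloneqq\Bigl\lfloor\frac{N-1}r\Bigr\rfloor,\quad\delta\coloneqq\frac{64\eps}n,\quad\theta\coloneqq6\sqrt\delta.
\]
Then $\max\{2,d\}\leq r\leq d+2$, $D\geq N/(2r)$ and $n\delta\leq1$.

\step{The chain.}
Identify $rD$ of the states with $\mathscr{A}\coloneqq\{1,\dots,r\}\times\{1,\dots,D\}$. We call these states \emph{active}, and call the first coordinate their \emph{type}. Let $\dagger$ be one of the other states, and let $\rho\coloneqq1/(2\sqrt{rD})$. For $b\in\R_{\geq0}^{\mathscr{A}}$ with $\lvert b\rvert\leq2$, let $p_b$ be the mass function that equals $\rho b$ on $\mathscr{A}$ and puts the remaining mass on $\dagger$. All rows are
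\[
\Ts_x\coloneqq\{p_b\colon b\geq0,\ \lvert b\rvert\leq1\}.
\]
If $v(\dagger)=0$, and $v^+$ is the positive part of the restriction of $v$ to $\mathscr{A}$, then
\begin{equation}\label{eq:ball}
[\uT v](x)=\rho\lvert v^+\rvert.
\end{equation}

\step{The function.}
Fix $\gamma\in(0,1/6]$, depending only on $d$, so small that the number $\kappa\coloneqq(1+\gamma r/(1-2\gamma))^{1/2}$ satisfies $\kappa^{d-1}\leq5/4$. The construction has \emph{parameters} that are chosen in Lemma~\ref{lem:spread}: for each $k\leq n-3$, a mass function $\beta_k$ on the types and orthogonal $d\times d$ matrices $R_{k,1},\dots,R_{k,r}$. Let $A_{k,i}$ be the positive diagonal $d\times d$ matrix whose $j$-th diagonal entry has square
\[
(1-2\gamma)/r+\gamma\beta_k(i)+\gamma\mathbb{I}_{i=j}.
\]
Then $\sum_iA_{k,i}^2$ is the identity matrix, as for the measurement operators of a quantum trajectory~\cite{benoist}. For a unit vector $U\in\R^d$, with the convention that $U(i)=0$ for $i>d$, define
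\begin{equation}\label{eq:q}
q_k(U)(i)\coloneqq\lvert A_{k,i}U\rvert^2=(1-2\gamma)/r+\gamma\beta_k(i)+\gamma U(i)^2
\end{equation}
and $\Phi_{k,i}(U)\coloneqq R_{k,i}A_{k,i}U/\lvert A_{k,i}U\rvert$. So $q_k(U)$ is a mass function on the types, with entries at most $1/2+\gamma\leq2/3$. The map $\Phi_{k,i}$ is a bijection of the unit sphere with a $\kappa$-Lipschitz inverse. To see this, scale $A_{k,i}^{-1}$ so that its singular values lie in $[1,\kappa]$, and recall that normalisation is $1$-Lipschitz outside the open unit ball.

Attach a vector $u_s$ to each history of length at most $n-2$. For length one, $u_s\coloneqq e_1$. If $s$ has length $k\leq n-3$, let $u_{sy}\coloneqq2\sqrt r\,R_{k,i}A_{k,i}u_s$ if $y$ has type $i$, and $u_{sy}\coloneqq0$ if $y$ is not active. Let $\chi$ equal $1$ on type $1$, $-1$ on type $2$ and $0$ on all other states. Define
\[
f(x_{1:n})\coloneqq4r\,\chi(x_n)\,u_{x_{1:n-2}}(i)\quad\text{if $x_{n-1}$ has type }i\leq d,
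\]
and $f(x_{1:n})\coloneqq0$ otherwise. Writing $u_{x_{1:k}}=M_k(x_k)u_{x_{1:k-1}}$, we have
\[
f(x_{1:n})=e_1^\top M_2(x_2)^\top\cdots M_{n-2}(x_{n-2})^\top\bigl(e_ie_1^\top\bigr)\bigl(4r\chi(x_n)e_1\bigr),
\]
where $e_i$ is read as $0$ unless $x_{n-1}$ has type $i\leq d$. So $f=\ip{e_1}{\tau_n}$ for a recursion of dimension $d$ whose coefficients do not depend on their second argument.

The function $f$ vanishes if any of $x_2,\dots,x_n$ is not active, so Equation~\eqref{eq:ball} applies at each step of Equation~\eqref{eq:backward}. For $s$ of length $n-2$ and $y$ of type $i$, it gives $\uE(\pm f\vert sy)=2\sqrt r\,\lvert u_s(i)\rvert$. Since $2\rho\sqrt{rD}=1$ and $\sum_i\lvert A_{k,i}u\rvert^2=\lvert u\rvert^2$, backward induction yields
\begin{equation}\label{eq:value}
\uE(\pm f\vert s)=\lvert u_s\rvert\quad\text{for all $s$ of length at most }n-2.
\end{equation}

\step{An auxiliary process.}
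Fix an active initial state $x_1$. From now on, we only consider histories of active states that start in $x_1$. For such an $s$ of length $k\leq n-3$, let $U_s\coloneqq u_s/\lvert u_s\rvert$ and $q_s\coloneqq q_k(U_s)$, and let $b_s(y)\coloneqq\sqrt{q_s(i)/D}$ for $y$ of type $i$. Then $\lvert b_s\rvert=1$ and
\begin{equation}\label{eq:tilt}
p_{b_s}(y)\lvert u_{sy}\rvert=b_s(y)^2\lvert u_s\rvert\quad\text{for all }y\in\mathscr{A}.
\end{equation}
Let $\pi(s)$ be the probability of the history $s$ for the process that starts in $x_1$ and moves from $s$ to $sy$ with probability $b_s(y)^2$.

Choose $\alpha>0$, depending only on $d$, such that a uniformly distributed unit vector satisfies $\min_{j\leq d}\lvert U(j)\rvert\geq\alpha$ with probability at least $9/10$. Let $\mathscr{J}$ be the set of integers in $[n/2,n-3]$; it has at least $n/3$ elements. Call $s$ \emph{good} if its length is in $\mathscr{J}$ and $\min_{j\leq d}\lvert U_s(j)\rvert\geq\alpha$. Call two histories \emph{close} if they end in the same state and $\lvert q_s-q_{s'}\rvert\leq\theta$. Let $\Gamma$ be the sum of $\pi(s)\pi(s')$ over all ordered pairs of good and close histories, including those with $s=s'$.

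We bound $\Gamma$ by a second moment argument of a kind that is familiar from random iterated function systems~\cite{peres}.

\begin{lemma}\label{lem:spread}
The parameters can be chosen in such a way that
\[
\sum_{s\text{ good}}\pi(s)\geq\frac n4\quad\text{and}\quad\Gamma\leq\frac CD\bigl(n\theta^{d-1}+n^2\theta^{r-1}\bigr).
\]
\end{lemma}

\begin{proof}
Choose all parameters independently, the $\beta_k$ uniformly on the simplex and the $R_{k,i}$ according to Haar measure. The auxiliary process can be generated as follows. Start with $U_1=e_1$. At step $k$, draw a type $I_k$ from $q_k(U_k)$ by means of a fresh uniform random variable $\zeta_k$, and draw an independent uniform $J_k\in\{1,\dots,D\}$. The state at time $k+1$ is $(I_k,J_k)$, and $U_{k+1}=\Phi_{k,I_k}(U_k)$. Primes refer to a second copy, with the same parameters and with independent $\zeta'_k$ and $J'_k$.

The expectation of $\Gamma$ is the sum, over $k,l\in\mathscr{J}$, of the probability that the first copy up to time $k$ and the second up to time $l$ are good and close. This requires $J_{k-1}=J'_{l-1}$, which has probability $1/D$ and is independent of the parameters and the types. It remains to bound the probability that both histories are good and $\lvert q_k(U_k)-q_l(U'_l)\rvert\leq\theta$.

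\step{Different times.}
Say $k<l$. Then $\beta_l$ is independent of the pair $(q_k(U_k),U'_l)$. Given this pair, Equation~\eqref{eq:q} confines $\beta_l$ to a ball of radius $\theta/\gamma$. The simplex has dimension $r-1$, so the probability is at most $C\theta^{r-1}$.

\step{Equal times.}
Let $k=l$. By Equation~\eqref{eq:q}, the vectors of squared coordinates of $U_k$ and $U'_k$ are at distance at most $\theta/\gamma$. As both histories are good, $U'_k$ then lies within $\theta'\coloneqq\theta/(2\alpha\gamma)$ of one of the $2^d$ vectors obtained from $U_k$ by changing signs of coordinates. Call this last event $\mathcal{E}$.

The probability that $I_j=I'_j$ for all $j<k$ is at most
\[
(2/3)^{k-1}\leq\tfrac32(2/3)^{n/2}\leq\tfrac32(\eps/n)^{(d-1)/2}\leq\tfrac32\theta^{d-1}.
\]
Otherwise there is a last $j<k$ at which the types differ. Fix this $j$ and two types $i\neq i'$, and put $\ell\coloneqq k-1-j$. Condition on all parameters except $R_{j,i'}$, on all $\zeta_1,\zeta_2,\dots$, and on $\zeta'_1,\dots,\zeta'_j$. This determines $U'_j$ and whether $(I_j,I'_j)=(i,i')$. If that is so, it also determines all types and vectors of the first copy, which never uses $R_{j,i'}$, while $U'_{j+1}$ is uniformly distributed on the sphere.

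If the next $\ell$ types agree and $\mathcal{E}$ occurs, then the known map $\Phi_{k-1,I_{k-1}}\circ\dots\circ\Phi_{j+1,I_{j+1}}$ sends $U'_{j+1}$ into one of $2^d$ known spherical caps of radius $\theta'$. So $U'_{j+1}$ lies in one of $2^d$ known caps of radius $\kappa^\ell\theta'$, which has probability at most $C(\kappa^\ell\theta)^{d-1}$. Given $R_{j,i'}$ as well, the next $\ell$ types agree with probability at most $(2/3)^\ell$. Since $\frac23\kappa^{d-1}\leq\frac56$, summing over $i$, $i'$ and $j$ shows that $\mathcal{E}$ has probability at most $C\theta^{d-1}$.

\step{Choice of the parameters.}
We have shown that the expectation of $\Gamma$ is at most $(C/D)(n\theta^{d-1}+n^2\theta^{r-1})$. Moreover, $U_k$ is uniform on the sphere for $k\geq2$, because the matrices $R_{k-1,i}$ are independent of $(U_{k-1},\beta_{k-1},I_{k-1})$. So the non-negative variable $\lvert\mathscr{J}\rvert-\sum_{s\text{ good}}\pi(s)$ has expectation at most $\lvert\mathscr{J}\rvert/10$. By Markov's inequality, it exceeds $\lvert\mathscr{J}\rvert/4$ with probability at most $2/5$, and $\Gamma$ exceeds twice its expectation with probability at most $1/2$. For some choice of the parameters, neither happens.
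\qed
\end{proof}

\begin{proofof}{Theorem~\ref{thm:optimal}}
If $N\geq d+3$, the first term attains the minimum in $B$, and the upper bound follows from Theorem~\ref{thm:algorithm}. Otherwise $C_{N-1}$ is bounded in terms of $d$, and we use the cheaper of Theorem~\ref{thm:algorithm} and Proposition~\ref{prop:rows}.

For the lower bound we may assume that $d\leq N-1$. Indeed, lowering a larger $d$ to $N-1$ preserves $B$ and the hypotheses, a recursion can be padded with zeros, and we can take $c_d$ non-increasing in $d$. With $r$ as above, we then have
\[
B=N\min\{n(n/\eps)^{(d-1)/2},(n/\eps)^{(r-1)/2}\}.
\]

Take the chain and the function constructed above, with parameters as in Lemma~\ref{lem:spread}. Suppose that a correct algorithm performs $M$ local optimisations on this instance. Say that a local optimisation $(x,v)$ \emph{excludes} a good history $s$ if $s$ ends in $x$ and
\[
\ip{p_{(1+\delta)b_s}}{v}>[\uT v](x).
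\]
Suppose that it excludes both $s$ and $s'$. Since $b\mapsto p_b$ is affine, the same strict inequality holds for $(1+\delta)(b_s+b_{s'})/2$, so this vector has norm larger than $1$. Hence
\[
\lvert b_s-b_{s'}\rvert^2=4-\lvert b_s+b_{s'}\rvert^2<4-4(1+\delta)^{-2}\leq8\delta,
\]
and $\lvert q_s-q_{s'}\rvert\leq2\lvert\sqrt{q_s}-\sqrt{q_{s'}}\rvert=2\lvert b_s-b_{s'}\rvert\leq\theta$. So $s$ and $s'$ are close. Group the excluded histories according to the first optimisation that excludes them. The squares of the $\pi$-masses of these groups sum to at most $\Gamma$. By the Cauchy--Schwarz inequality, their total mass is at most $\sqrt{M\Gamma}$.

Assume, towards a contradiction, that $\sqrt{M\Gamma}\leq n/8$. The set $\mathscr{F}$ of good histories that are not excluded then has $\sum_{s\in\mathscr{F}}\pi(s)\geq n/8$. Let $\Ts'_x$ be the convex hull of $\Ts_x$ and all $p_{(1+\delta)b_s}$ with $s\in\mathscr{F}$ ending in $x$. Every maximiser that the algorithm received is also a maximiser for these larger rows. Its output must therefore be $\eps$-accurate for both chains.

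Write $\uE'$ for upper expectations in the new chain, and let $W(s)\coloneqq\uE'(f\vert s)/\lvert u_s\rvert$ for $s$ of length at most $n-2$. By Equation~\eqref{eq:value}, $W\geq1$. In Equation~\eqref{eq:backward}, use the mass function $p_{(1+\delta)b_s}$ if $s\in\mathscr{F}$, and $p_{b_s}$ otherwise. For $s$ of length at most $n-3$, Equation~\eqref{eq:tilt} gives
\[
W(s)\geq\bigl(1+\delta\mathbb{I}_{\mathscr{F}}(s)\bigr)\sum_{y\in\mathscr{A}}b_s(y)^2W(sy)\geq\delta\mathbb{I}_{\mathscr{F}}(s)+\sum_{y\in\mathscr{A}}b_s(y)^2W(sy).
\]
Iterating this inequality, we obtain
\[
\uE'(f\vert x_1)=W(x_1)\geq1+\delta\sum_{s\in\mathscr{F}}\pi(s)\geq1+8\eps.
\]
On the other hand, the new rows are contained in $\{p_b\colon b\geq0,\ \lvert b\rvert\leq1+\delta\}$, for which Equation~\eqref{eq:ball} holds with an extra factor $1+\delta$. So $\uE'(\pm f\vert x_1)\leq(1+\delta)^{n-1}<3$, and the new imprecision is less than $6$. In the original chain, the upper expectation is $1$ and the imprecision is $2$. The output is therefore at most $1+2\eps$, and also larger than $1+8\eps-6\eps$. This is a contradiction.

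We conclude that
\[
M>\frac{n^2}{64\Gamma}\geq\frac{D}{128C}\min\{n\theta^{1-d},\theta^{1-r}\}.
\]
Since $D\geq N/(2r)$, $r\leq d+2$ and $\theta=48\sqrt{\eps/n}$, this is at least $c_dB$.
\end{proofof}

\subsection{The lower bound for exact inference}

In this part, $\X=\{1,\dots,N\}$, and every row is the set of mass functions within Euclidean distance $\rho\coloneqq1/(2N)$ of the uniform mass function $p_0$. All its elements are strictly positive. Writing $v^\circ\coloneqq v-\ip{p_0}{v}$, we have $[\uT v](x)=\ip{p_0}{v}+\rho\lvert v^\circ\rvert$. For non-constant $v$, we call $v^\circ/\lvert v^\circ\rvert$ the \emph{direction} of $v$.

\begin{lemma}\label{lem:forced}
Let $f\in\Lf(\X^n)$ and $s=x_{1:k}$ with $k<n$, and suppose that the function $v\colon y\mapsto\uE(f\vert sy)$ is not constant. On the chain above, an algorithm that computes $\uE(f\vert x_1)$ exactly for all chains performs a local optimisation at $x_k$ whose objective has the direction of $v$.
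\end{lemma}

\begin{proof}
Suppose not, and let $b$ be the direction of $v$. Choose $\delta\in(0,1)$ such that $(1+\delta)\ip{b}{b'}\leq1$ for the finitely many directions $b'$ used at $x_k$. Add $p_0+(1+\delta)\rho b$ to the row $\Ts_{x_k}$, and take the convex hull. All returned maximisers remain valid. No conditional upper expectation decreases, and $\uE(f\vert s)$ increases strictly. Since the old maximisers are strictly positive, Equation~\eqref{eq:backward} passes this strict increase on to each shorter prefix of $s$. So $\uE(f\vert x_1)$ changes while the output does not, a contradiction.
\qed
\end{proof}

\begin{proofof}{Theorem~\ref{thm:exact}}
The upper bounds follow from Theorem~\ref{thm:algorithm} and Equation~\eqref{eq:backward}. For the lower bounds, let $\Theta$ be the open convex set of all $(a_1,\dots,a_n)\in\Lf(\X)^n$ with $0<a_k(1)<\dots<a_k(N)$ for every $k$, and let $\Sigma\coloneqq\sum_ka_k(X_k)$. For a strictly monotone $v\in\Lf(\X)$, the ratio
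\[
\lambda(v)\coloneqq\frac{v(3)-v(1)}{v(2)-v(1)}
\]
depends only on the direction of $v$.

For $d=1$, choose the $a_k$ with distinct ratios. For $f=\pm\Sigma$ and a history of length $k$, the function $v$ in Lemma~\ref{lem:forced} is $\pm a_{k+1}$ plus a constant, because all rows are equal. This forces $2(n-1)$ different directions at each state.

For $d\geq2$ we use $\Sigma^2$, which has dimension $2$. For $s=x_{1:k}$, put $t_s\coloneqq\sum_{j\leq k}a_j(x_j)$. The upper and lower expectations of $\Sigma^2$ given $s$ are $\phi_k^+(t_s)$ and $\phi_k^-(t_s)$, where $\phi_n^\pm(t)\coloneqq t^2$ and
\[
\phi_k^\pm(t)\coloneqq\ip{p_0}{v}\pm\rho\lvert v^\circ\rvert\quad\text{with }v(y)\coloneqq\phi_{k+1}^\pm(t+a_{k+1}(y)).
\]
By backward induction, $\phi_k^\pm$ is strictly increasing in $t>0$, being a maximum or minimum of averages of strictly increasing functions. In particular $v^\circ\neq0$ at every step, so $\phi_k^\pm$ is jointly real-analytic in $t>0$ and the parameters in $\Theta$.

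For $s$ of length $k<n$, let $v_s^\pm(y)\coloneqq\phi_{k+1}^\pm(t_s+a_{k+1}(y))$. Lemma~\ref{lem:forced}, applied to $\Sigma^2$ and $-\Sigma^2$, forces the directions of all the increasing functions $v_s^+$ and all the decreasing functions $-v_s^-$. It therefore suffices to find a point of $\Theta$ at which, for each sign, the numbers $\lambda(v_s^\pm)$ are distinct. These numbers are analytic on the connected set $\Theta$, and a finite product of non-zero analytic functions is non-zero. So it is enough to separate one pair $s\neq s'$ at a time.

The function $\phi_{k+1}^\pm(t)-t^2$ is an upper or lower expectation of $2tZ+Z^2$, where $Z\coloneqq\sum_{j>k+1}a_j(X_j)$. Its difference quotients thus lie in $[0,2\max Z]$. With $a\coloneqq a_{k+1}$, it follows that
\begin{equation}\label{eq:ratio}
\lambda(v_s^\pm)=\lambda(a)\,\frac{2t_s+a(1)+a(3)+\xi_3}{2t_s+a(1)+a(2)+\xi_2}\quad\text{for some }\xi_2,\xi_3\in[0,2\max Z].
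\end{equation}
If $s$ and $s'$ have lengths $k\neq k'$, choose parameters with $\lambda(a_{k+1})\neq\lambda(a_{k'+1})$, and add a constant to $a_1$. As this constant tends to infinity, the two ratios tend to these two different values.

If both have length $k$, choose $a_1,\dots,a_k$ such that $t_s\neq t_{s'}$, and scale $a_{k+2},\dots,a_n$ towards zero. Then $\xi_2$ and $\xi_3$ tend to zero. The limit of the right-hand side of Equation~\eqref{eq:ratio} is strictly decreasing in $t_s$, because $a(3)>a(2)$, so the two ratios eventually differ.

Hence, for suitable parameters, $2\sum_{k=1}^{n-1}N^k$ different local optimisations are forced.
\end{proofof}

\end{document}
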